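\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf AN APPLICATION OF STOCHASTIC MATRICES TO THE\\ RADIUS OF THE SMALLEST INTERSECTING BALL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} \emph{Jung's theorem} of 1901 bounds the radius of the smallest ball enclosing a subset of $\R^m$ in terms of the diameter of the set. Nam, An and Salinas extended it to the smallest ball that meets finitely many given balls. We give a short self-contained proof of their estimate, Jung's bound included. If the bound failed, the minimizer of a differentiable function would produce a stochastic matrix whose trace exceeds its rank. The proof needs no contact points, separation or subdifferentials, and it uses neither Carath\'eodory's theorem nor Helly's.

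\medskip
\noindent{\bf Key words.} Smallest intersecting ball, Jung's theorem, quadratic penalty, stochastic matrix, trace and rank.
}

\section{Introduction and Problem Formulation}

How large must a ball be in order to contain given points $\omega_1,\ldots,\omega_n$ of the Euclidean space $\R^m$? Put
\[
P=\{\omega_1,\ldots,\omega_n\},\qquad \ell=\min\{m+1,n\}.
\]
Jung \cite{jung} showed that the radius
\begin{equation}\label{rho}
\rho=\sqrt{\frac{\ell-1}{2\ell}}\,\diam P
\end{equation}
is always enough.

Nam, An and Salinas \cite{nas} replaced the points by closed convex sets $\Omega_1,\ldots,\Omega_n$. Their \emph{smallest intersecting ball problem} is
\begin{equation}\label{SIB}
\mbox{minimize } r\ \mbox{ subject to }\ \B(x;r)\cap\Omega_i\neq\emptyset,\quad i=1,\ldots,n,
\end{equation}
where $\B(x;r)$ is the closed ball with center $x$ and radius $r$. Their main theoretical result, the theorem that closes Section 3 of \cite{nas}, treats the Euclidean balls $\Omega_i=\B(\omega_i;r_i)$. It places the optimal radius between $\frac12\diam P-\max_i r_i$ and $\rho-\min_i r_i$. The purpose of this paper is to simplify the proof of that theorem. We keep the standing assumptions under which it is stated:

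\medskip
\noindent\emph{There are $n>1$ target sets, they are nonempty, closed and convex, and no point belongs to all of them.}
\medskip

The difficulty lies entirely in Jung's bound, so that bound will be proved here and not quoted. The shortest earlier proof known to us is the contact-point argument. It is the one adapted in \cite{nas}, and a concise recent account is \cite[Lemma~2]{abpr}. After choosing a smallest ball, it takes three steps:
\begin{itemize}
\item[(a)] separation and a perturbation of the center, or else the subdifferential rule for a maximum, put the center in the convex hull of the contact points;
\item[(b)] Carath\'eodory's theorem reduces the number of these points to at most $\ell$;
\item[(c)] a weighted double sum of squared distances is evaluated, and then estimated by the Cauchy--Schwarz inequality.
\end{itemize}
Other proofs reduce the number of points by Helly's theorem \cite{dgk}, or combine variance maximization with an induction on the dimension \cite{lm}.

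Our proof works at the prescribed radius $\rho$ and does not examine the smallest ball. Step (a) is replaced by setting a gradient equal to zero. Steps (b) and (c) are replaced by reading the diagonal of one matrix. The number of points is never reduced to $\ell$, because $\ell$ enters as a bound on the rank of that matrix.

The two devices are old, although we have not seen Jung's bound proved with them. Obtaining multipliers from a quadratic penalty is the idea of McShane's proof of the multiplier rule \cite{mcs}. The inequality between the trace and the rank of a stochastic matrix is folklore, and comparisons of trace with rank are familiar in discrete geometry; see, e.g., \cite{swa}. The closest earlier result is a second-moment inequality of Arman, Bondarenko, Prymak and Radchenko \cite[Lemma~6]{abpr}, which is discussed in Remark~\ref{moment}.

Section 2 proves the two elementary facts that we need, and Section 3 derives the radius estimate. Section 4 is an independent supplement on the other theorem of \cite{nas}, the convergence of a subgradient algorithm. There we only write out the standard argument and correct a constant.

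\section{Tools of Calculus and Linear Algebra}

Throughout, $\|\cdot\|$ and $\la\cdot,\cdot\ra$ are the Euclidean norm and inner product, and $t_+=\max\{t,0\}$. The function $t\mapsto(t_+)^2$ is differentiable on $\R$, with derivative $2t_+$.

\begin{Lemma}\label{penalty}
Let $\omega_1,\ldots,\omega_n\in\R^m$ and $\rho\ge0$. There is a point $x$ such that either $\B(x;\rho)$ contains every $\omega_i$, or $x$ is a convex combination of the $\omega_i$ that lie outside $\B(x;\rho)$.
\end{Lemma}
\begin{pf}
Put $\lambda_i(x)=(\|x-\omega_i\|^2-\rho^2)_+$. The function $\sum_i\lambda_i(x)^2$ is differentiable and tends to infinity with $\|x\|$, so it has a minimizer $x$. Its gradient vanishes there:
\[
4\sum_{i=1}^n\lambda_i(x)\,(x-\omega_i)=0.
\]
If all $\lambda_i(x)$ are zero, the first alternative holds. Otherwise, division by $4\sum_i\lambda_i(x)$ gives the second.
\end{pf}

A square matrix is \emph{stochastic} if its entries are nonnegative and each row has sum $1$.

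\begin{Lemma}\label{trace}
Every stochastic matrix $M$ satisfies $\tr M\le\rank M$.
\end{Lemma}
\begin{pf}
The trace is the sum of the complex eigenvalues, counted with multiplicity. At most $\rank M$ of them are nonzero, since $0$ occurs at least $\dim\ker M$ times. Each has modulus at most $1$: if $Mz=\theta z$ with $z\ne0$, and $z_i$ is a coordinate of largest modulus, then $|\theta||z_i|\le\sum_jM_{ij}|z_j|\le|z_i|$.
\end{pf}

\section{The Smallest Intersecting Ball Problem: Radius Estimates}

We begin with targets that are points.

\begin{Proposition}[Jung]\label{points}
The set $P$ lies in a ball whose radius is the number $\rho$ in \eqref{rho}.
\end{Proposition}
\begin{pf}
The case $\diam P=0$ is trivial. Otherwise rescale so that $(\diam P)^2=2\ell$, and hence $\rho^2=\ell-1$. Suppose that no ball of radius $\rho$ contains $P$, and take the point given by Lemma~\ref{penalty} as the origin. Then there are an index set $I\subset\{1,\ldots,n\}$ and weights $\mu_i\ge0$ with
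\begin{equation}\label{weights}
\sum_{i\in I}\mu_i=1,\qquad \sum_{i\in I}\mu_i\omega_i=0,\qquad \|\omega_i\|^2>\ell-1\ \mbox{ for } i\in I.
\end{equation}
Consider the matrix
\[
M_{ij}=\mu_j\big(1+\la\omega_i,\omega_j\ra\big),\qquad i,j\in I.
\]
By \eqref{weights}, each row has sum $1$, and $\tr M=\sum_{i\in I}\mu_i(1+\|\omega_i\|^2)>\ell$. The entries are nonnegative, because
\[
2\la\omega_i,\omega_j\ra=\|\omega_i\|^2+\|\omega_j\|^2-\|\omega_i-\omega_j\|^2>2(\ell-1)-2\ell=-2.
\]
Finally, $M$ has at most $n$ rows, and they are the images of the vectors $(1,\omega_i)\in\R^{m+1}$ under one linear map. Thus $\rank M\le\ell<\tr M$, contrary to Lemma~\ref{trace}.
\end{pf}

To pass from points to balls, recall that two closed balls meet exactly when the distance between their centers is at most the sum of their radii.

\begin{Theorem}[Nam, An and Salinas]\label{main}
Let $\Omega_i=\B(\omega_i;r_i)$, $r_i\ge0$, $i=1,\ldots,n$, be Euclidean balls in $\R^m$ with no common point, and let $B_*=\B(\bar x;r)$ solve \eqref{SIB}. Write $r_{\min}=\min_ir_i$ and $r_{\max}=\max_ir_i$. Then
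\begin{equation}\label{estimate}
\frac12\diam P-r_{\max}\le r\le\sqrt{\frac{\ell-1}{2\ell}}\,\diam P-r_{\min}.
\end{equation}
Equivalently,
\[
\diam P-\max_i\diam\Omega_i\le\diam B_*\le\sqrt{\frac{2(\ell-1)}{\ell}}\,\diam P-\min_i\diam\Omega_i.
\]
\end{Theorem}
\begin{pf}
The lower bound is the triangle inequality, as in \cite{nas}: for all $i$ and $j$,
\[
\|\omega_i-\omega_j\|\le\|\omega_i-\bar x\|+\|\bar x-\omega_j\|\le2r+2r_{\max}.
\]
For the upper bound, Proposition~\ref{points} gives a point $x$ with $\|x-\omega_i\|\le\rho$ for all $i$. We have $\rho>r_{\min}$, since otherwise $x$ would lie in every $\Omega_i$. As $\|x-\omega_i\|\le(\rho-r_{\min})+r_i$, the ball $\B(x;\rho-r_{\min})$ meets every $\Omega_i$, and so $r\le\rho-r_{\min}$. Doubling \eqref{estimate} gives the statement about diameters.
\end{pf}

This finishes the proof of the main theorem. The extremal configuration explains the choice of $M$.

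\begin{Example}{\rm
Let $P$ consist of the $n=\ell$ vertices of a regular simplex centered at $0$ with squared edge length $2\ell$. Then $\|\omega_i\|^2=\ell-1$ and $\la\omega_i,\omega_j\ra=-1$ for $i\neq j$. With $\mu_i=1/\ell$, the matrix $M$ is the identity, for which Lemma~\ref{trace} is an equality. For any $x$, the mean of the numbers $\|x-\omega_i\|^2$ is $\|x\|^2+\ell-1$, so some vertex is at distance at least $\rho$ from $x$. Hence the upper bound in \eqref{estimate} is attained whenever $r_1=\cdots=r_n<\rho$.}
\end{Example}

\begin{Remark}\label{moment}{\rm
The proof of Proposition~\ref{points} can also be finished without eigenvalues. Work from the start in the affine hull of $P$, whose dimension is at most $\ell-1$. By \eqref{weights}, some vector $e$ of an orthonormal basis has $\sigma=\sum_{i\in I}\mu_it_i^2>1$, where $t_i=\la\omega_i,e\ra$. The vector $w=\sum_{i\in I}\mu_it_i\omega_i$ satisfies $\la w,e\ra=\sigma$. Expanding with \eqref{weights}, we reach the contradiction
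\[
0\le\frac12\sum_{i,j\in I}\mu_iM_{ij}(t_i-t_j)^2=\sigma-\|w\|^2\le\sigma-\sigma^2<0.
\]
For five contact points of a circumball in $\R^4$, this computation is the proof of \cite[Lemma~6]{abpr}, and it amounts to an upper bound on the eigenvalues of $M$. In that paper it serves a covering problem, after Jung's bound has been obtained by steps (a)--(c).}
\end{Remark}

\section{Subgradient Algorithm and Its Convergence}

Theorem 4.1 of \cite{nas} is proved there by reference to the general theory of subgradient methods. For completeness we give a direct proof. It is the textbook argument (see \cite{ber}), and we claim no novelty for it.

Let $p$ be any norm on $\R^m$, and put
\[
\kappa=\max_{\|u\|=1}p(u),\qquad D(x)=\max_i\min_{w\in\Omega_i}p(x-w).
\]
For balls in the norm $p$, problem \eqref{SIB} is the minimization of $D$. Given $x_k$, choose an index $i$ attaining the maximum in $D(x_k)$ and a point $w_k\in\Omega_i$ with $p(x_k-w_k)=D(x_k)$. Then choose $x_k^*\in\partial p(x_k-w_k)\cap N(w_k;\Omega_i)$, which means that
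\begin{equation}\label{direction}
p(z)\ge D(x_k)+\la x_k^*,z-x_k+w_k\ra\quad(z\in\R^m),\qquad \la x_k^*,w-w_k\ra\le0\quad(w\in\Omega_i).
\end{equation}
Such a vector is obtained by separating $\Omega_i$ from the open $p$-ball of radius $D(x_k)>0$ about $x_k$, and scaling the normal that points toward $x_k$ to dual norm one.

\begin{Theorem}\label{algorithm}
Suppose that some $\Omega_i$ is bounded. Then the set $S$ of minimizers of $D$ is nonempty. Let $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For any $x_1$, the iterates $x_{k+1}=x_k-\alpha_kx_k^*$ converge to a point of $S$. The values $V_k=\min_{j\le k}D(x_j)$ converge to $\widehat V=\min D$, and
\begin{equation}\label{rate}
V_k-\widehat V\le\frac{\min_{y\in S}\|x_1-y\|^2+\kappa^2\sum_{j=1}^\infty\alpha_j^2}{2\sum_{j=1}^k\alpha_j}.
\end{equation}
\end{Theorem}
\begin{pf}
The function $D$ is continuous and tends to infinity with $\|x\|$, so $S$ is nonempty and compact. Fix $y\in S$. Taking $z=y-w$ in \eqref{direction}, where $w$ is a $p$-nearest point of $\Omega_i$ to $y$, gives $\la x_k^*,x_k-y\ra\ge D(x_k)-\widehat V$. Taking $z=x_k-w_k+u$ gives $\la x_k^*,u\ra\le p(u)$ for all $u$, so $\|x_k^*\|\le\kappa$. Put $E_k(y)=\|x_k-y\|^2+\kappa^2\sum_{j\ge k}\alpha_j^2$. Expanding $\|x_{k+1}-y\|^2$, we find
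\[
E_{k+1}(y)\le E_k(y)-2\alpha_k\big(D(x_k)-\widehat V\big).
\]
Summation yields \eqref{rate}, and hence $V_k\to\widehat V$. It also shows that $(x_k)$ is bounded and that $\sum_k\alpha_k(D(x_k)-\widehat V)<\infty$. Thus $\liminf_kD(x_k)=\widehat V$, and a subsequence of $(x_k)$ converges to some $\bar x\in S$. The nonincreasing sequence $E_k(\bar x)$ tends to $0$ along that subsequence, so $x_k\to\bar x$.
\end{pf}

In \cite{nas}, estimate \eqref{rate} is stated without the factor $\kappa^2$. The factor equals $1$ for the Euclidean and max norms, but it cannot be dropped in general.

\begin{Example}{\rm
In $\R^2$ with the sum norm, take $\Omega_1=\{(1,1)\}$, $\Omega_2=\{(-1,-1)\}$, $x_1=(1,1)$ and $\alpha_k=1/k$. Then $0\in S$, $\widehat V=2$ and $V_1-\widehat V=2$. Without $\kappa^2$, the right side of \eqref{rate} at $k=1$ would be at most $(2+\pi^2/6)/2<2$.}
\end{Example}

\end{document}
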